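# The Isometric Capacity of Randomly Initialized CNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Which datasets pass through a randomly initialized ReLU convolutional neural network (CNN) with their geometry intact? Nachum, Hązła, Gastpar and Khina showed that one layer nearly preserves the similarities of black and white images with large patches. We prove a converse for arbitrary images and any depth. Consider $L$ layers of $r\times r$ filters acting on $n\times n$ images, with width at least a constant multiple of the depth. Every dataset whose mean similarities change by at most $\varepsilon$ has approximately the geometry of nonnegative vectors in a dimension $k$ that does not depend on the number of colors. We determine the optimal $k$ exactly for $\varepsilon=0$ and up to absolute constants in general. For large images and $1\ll\ln(1/\varepsilon)\ll L$,
$$k\sim\frac{\sqrt3\,n^2}{L\,(r^2-1)\ln(1/\varepsilon)},$$
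which is attained by halftone images on a hexagonal screen. Large datasets lose the benefit of convolution: among any $\exp(C(1+n^2/(Lr^2)))$ images, some two are contracted almost as much as by a fully connected network.

## 1 Introduction

Training starts from the representation of the data that a random network provides. If that network is linear, the Johnson–Lindenstrauss lemma says that the cosine similarity $\rho$ of any two inputs is essentially unchanged. A wide fully connected network (FNN) with ReLU activation instead applies, at each layer, the map [1, 2, 3]
$$\widehat{\mathrm R}(\rho)=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{\pi}.\tag{1}$$
Since $\widehat{\mathrm R}(\rho)>\rho$ for $\rho<1$, it distorts every well-separated pair.

Nachum et al. [4] found that a convolutional layer can do better. Its mean output similarity can lie anywhere between $\max\{\rho,0\}$ and $(1+\rho)/2$, and natural images are empirically close to the lower end. They explained this by a model of black and white images with large patches. They also noted that any set of black and white images fits this model after sufficient upsampling.

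Large patches are a sufficient condition. They leave open whether color, texture or a clever encoding could carry a much richer dataset through the network.

### 1.1 Our Contribution

We study the following question.

*Which geometries of a whole dataset can a random ReLU CNN preserve, and how large can such a dataset be?*

The answer is that a preserved dataset has the geometry of a set of grayscale images with a limited number of pixels. We call this number the *isometric capacity*.

Theorem 1 determines the capacity at zero distortion. Theorem 2 determines it up to constants for every image size, filter size, depth and distortion. It also shows that two images whose similarity is preserved must be nearly proportional on large blocks. This is a converse to the large-patch theorem of [4].

Theorem 3, our main result, gives the sharp asymptotic constant for deep networks. Theorem 4 shows that the contraction (1) returns in every sufficiently large dataset.

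The constructions are simple, and the work lies in the converses. These assume nothing about the images. They hold at a finite width that does not depend on the resolution, the distortion or the size of the dataset.

### 1.2 Related Work

The closest work is [4], which treats one layer and one pair of images at a time. Its upsampling argument provides order $\varepsilon^2n^2/r^2$ free pixels at distortion $\varepsilon$. We show that the optimum for one layer has order $n^2/r^2$. We know of no earlier converse for whole datasets.

Convolutional kernels at fixed image size and growing depth are studied in [5, 6], and the decay of angles in finite FNNs in [7]. Luo et al. [8] showed that the effective receptive field is approximately Gaussian, with radius of order $\sqrt L$. The local norms $\|x\|_w$ used below appear in [9] as the limiting output image of a wide random CNN. Treating layer norms as martingales controlled by depth over width follows Hanin and Rolnick [10].

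Gram matrices of nonnegative vectors are called *completely positive*, and the least dimension of such vectors is the *cp-rank* [11]. The packing count in Theorem 1 is of a type familiar from zero-error information theory [12]. The proof of Theorem 3 uses the expander collision argument of Berinde et al. [13], and a sine–cosine cutoff as in IMS localization for Schrödinger operators.

### 1.3 Notation

| Symbol | Meaning |
|---|---|
| $c,\ C$ | Positive absolute constants that may change from line to line. Subscripts indicate dependence on a parameter. |
| $\mathrm R$ | The ReLU, applied entrywise. |
| $\widehat{\mathrm R}^{\circ L}$ | The $L$-fold composition of (1). |
| $\mathbb R^k_+$ | The vectors in $\mathbb R^k$ with nonnegative entries. |
| $p_l$ | The law on $\mathbb Z_n^2$ of a sum of $l$ independent uniform elements of $\{0,\dots,r-1\}^2$. |
| $\sigma^2$ | $L(r^2-1)/12$. |
| $T$ | $\ln(1/\varepsilon)$. |

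## 2 Setting and Definitions

Let $2\le r\le n$. An image is a map $x:\mathbb Z_n^2\to\mathbb R^d$, where $d$ is arbitrary. The network computes $X^0=x$ and
$$X^l_i=\sqrt{2/N}\;\mathrm R\big(F^l_i*X^{l-1}\big),\qquad i=1,\dots,N,\quad l=1,\dots,L.$$
Here $*$ is cyclic convolution, summed over input channels. The filters have spatial size $r\times r$ and independent $\mathcal N(0,1/r^2)$ entries. The same filters map a second image $y$ to $Y^l$.

**Throughout, $N\ge C_0(L-1)$ for a sufficiently large absolute constant $C_0$.** For one layer this is no restriction.

Squared norms are preserved in expectation. For unit images, the input similarity and the mean output similarity of [4] are therefore
$$\rho_{\rm in}=\langle x,y\rangle,\qquad \bar\rho_{\rm out}=\mathbb E\langle X^L,Y^L\rangle .$$

**Definition 1 (Preserved dataset).** A *dataset* is a set of unit images, possibly infinite. It is *$\varepsilon$-preserved* if $|\bar\rho_{\rm out}-\rho_{\rm in}|\le\varepsilon$ for all its pairs.

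**Definition 2 (Gray model).** A *gray model* of a dataset $\mathcal D$ with $k$ pixels and error $\eta$ is a map $\Psi:\mathcal D\to\mathbb R_+^k$ such that
$$|\langle\Psi x,\Psi y\rangle-\langle x,y\rangle|\le\eta\qquad\text{for all }x,y\in\mathcal D.$$

**Definition 3 (Screen).** A *screen with $k$ dots* is a set of $k$ pixels. It is $\varepsilon$-preserved if the dataset of all nonnegative single-channel unit images supported on it is $\varepsilon$-preserved.

A screen with $k$ dots realizes every geometry of unit vectors in $\mathbb R^k_+$. Thus screens bound the capacity from below, and gray models bound it from above.

For a weight $m:\mathbb Z_n^2\to[0,\infty)$, let $\langle x,y\rangle_m=\sum_u m(u)\langle x(u),y(u)\rangle$, with seminorm $\|\cdot\|_m$. Define
$$\mathrm{gap}_m=\|x\|_m\|y\|_m-\langle x,y\rangle_m,\qquad H_m=\mathbb E\max\{-ZZ',0\},$$
where $(Z,Z')$ is a centered Gaussian vector whose covariance is the Gram matrix of $x,y$ in $\langle\cdot,\cdot\rangle_m$. A pixel $w$ in the subscript stands for the weight $p_L(w-\cdot)$. A set of pixels stands for its indicator.

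## 3 Main Results

We state the results here and **defer their proofs to the appendix**. They rest on a comparison of the network with a deterministic blur of its inputs.

**Lemma 1.** For all unit images $x,y$,
$$c\sum_w H_w\;\le\;\bar\rho_{\rm out}-\rho_{\rm in}\;\le\;\sum_w\mathrm{gap}_w .$$
The upper bound holds for every $N\ge1$.

**Remark 1.** Let $\rho_{\rm out}$ be the realized cosine similarity of the outputs, set to $0$ if one of them vanishes. Then $\mathbb E|\rho_{\rm out}-\rho_{\rm in}|$ differs from $\bar\rho_{\rm out}-\rho_{\rm in}$ by at most $C\sqrt{L/N}$. So Definition 1 also describes the realized similarities of a wide network.

### 3.1 Exact Isometry

**Theorem 1.** Let $W=\min\{n,L(r-1)+1\}$ and
$$k_{\rm exact}=\Big\lfloor\frac nW\Big\lfloor\frac nW\Big\rfloor\Big\rfloor .$$
Every $0$-preserved dataset has a gray model with $k_{\rm exact}$ pixels and error $0$, and there is a $0$-preserved screen with $k_{\rm exact}$ dots. Hence a matrix with unit diagonal is the Gram matrix of a $0$-preserved dataset if and only if it is completely positive with cp-rank at most $k_{\rm exact}$.

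### 3.2 Approximate Isometry

Exact isometry costs a full receptive field, of area about $L^2r^2$, per gray pixel. A fixed positive tolerance reduces this cost to order $Lr^2$. Put
$$k_\varepsilon=1+\frac{n^2}{Lr^2\min\{L,\ln(1/\varepsilon)\}} .$$

**Theorem 2.** Let $0<\varepsilon\le1/2$.

(a) There is a partition $\mathcal Q$ of the pixels into at most $Ck_\varepsilon$ rectangles, depending only on $n,r,L,\varepsilon$, such that all unit images with $\bar\rho_{\rm out}-\rho_{\rm in}\le\varepsilon$ satisfy
$$0\le\sum_{Q\in\mathcal Q}\|x\|_Q\|y\|_Q-\langle x,y\rangle\le C\varepsilon^{1/3}.$$
In particular, $x\mapsto(\|x\|_Q)_{Q\in\mathcal Q}$ is a gray model with error $C\varepsilon^{1/3}$ for every $\varepsilon$-preserved dataset.

(b) There is an $\varepsilon$-preserved screen with at least $ck_\varepsilon$ dots.

**Example 1.** Take five unit vectors indexed by a cycle, with similarity $0.6$ between neighbors and $0$ otherwise. They exist because the least adjacency eigenvalue of the five-cycle exceeds $-1/0.6$. For one layer and $n\ge2r$, any two of them can be represented by images that are preserved exactly.

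Suppose all five were nonnegative vectors $z_i$. Each coordinate would be nonzero on at most two of them, necessarily neighbors, so
$$6=2\sum_i\langle z_i,z_{i+1}\rangle\le\sum_i\|z_i\|^2=5,$$
a contradiction. The completely positive cone is closed. By Theorem 2, every representation of these five vectors by images is therefore distorted by at least an absolute constant, at any resolution.

**Remark 2.** For fixed $\varepsilon$, large patches also attain order $n^2/(Lr^2)$. Indeed, let $x\ge0$ be a single-channel unit image that is constant on the blocks of a grid of side $s$. Let $\mu$ be the mean of the $L$-step walk, rounded to a pixel. A unit shift changes $x^2$ by at most $2/s$ in $\ell_1$, so
$$\sum_w\big(\|x\|_w-x(w-\mu)\big)^2\le\|p_L*x^2-x^2(\cdot-\mu)\|_1\le C\sigma/s.$$
By Lemma 1, these images are $C\sqrt{\sigma/s}$-preserved.

### 3.3 The Sharp Constant

**Theorem 3.** Let $n,r,L,\varepsilon$ vary so that $\varepsilon\to0$, $\ln(1/\varepsilon)/L\to0$, and
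$$k^*:=\frac{\sqrt3\,n^2}{L(r^2-1)\ln(1/\varepsilon)}\to\infty .$$

(a) Every $\varepsilon$-preserved dataset has a gray model with $(1+o(1))k^*$ pixels and error $o(1)$. Both $o(1)$ terms are uniform in the dataset, $d$ and $N$.

(b) There is an $\varepsilon$-preserved screen with $(1-o(1))k^*$ dots.

Asymptotically, $k^*$ is the number of discs of radius $\sigma\sqrt{2T}$ in a hexagonal packing of the image. To prove (a), we show that two preserved images have nearly the same brightness ratio at locations less than a disc diameter apart. A bounded number of images from the dataset then determine a common screen. Some images may ignore this screen, but only on a sparse set, and all the sparse parts can be encoded in $o(k^*)$ further pixels.

**Corollary 1.** In the regime of Theorem 3, let $k$ be the largest dimension for which the unit vectors of $\mathbb R_+^k$ can be mapped onto an $\varepsilon$-preserved dataset with their similarities unchanged. Then $k=(1+o(1))k^*$.

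### 3.4 Beyond the Capacity

**Theorem 4.** For every $\eta>0$ there is $C_\eta$ such that the following holds when $N\ge C_\eta(L-1)$. The unit images can be divided into at most $\exp\big(C_\eta(1+n^2/(Lr^2))\big)$ classes so that any two images in the same class satisfy
$$\bar\rho_{\rm out}\ge\widehat{\mathrm R}^{\circ L}(\rho_{\rm in})-\eta .$$

A dataset with more images than classes thus contains a pair that is contracted, up to $\eta$, at least as much as by an infinitely wide FNN of the same depth.

**Corollary 2.** Let $0<\varepsilon\le1/10$. The largest size $m$ of an $\varepsilon$-preserved dataset whose distinct images have similarity at most $1/2$ satisfies
$$ck_\varepsilon\le1+\ln m\le Ck_\varepsilon .$$

## 4 Discussion

### 4.1 The Role of Color

Nachum et al. observed that a red image and a green image are contracted as in an FNN. They attributed the good behavior of CIFAR-10 and ImageNet to nearly identical color channels. Theorem 2 shows that a property of this kind is necessary. Colors may vary from place to place, but two preserved images must show nearly the same color pattern on the blocks where both carry substantial energy. Accordingly, none of our capacities depends on $d$.

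### 4.2 Future Work

We have not determined the sharp constant when $\ln(1/\varepsilon)$ is comparable to $L$, or a rate for the $o(1)$ terms in Theorem 3. The constant $C_0$ is not optimized, and our converses do not cover networks much deeper than they are wide. Biases and normalization layers break the homogeneity that the proofs use, and may change the capacity.

## Appendix A. Proof of Lemma 1 and Remark 1

We begin with some properties of $H_m$ and $\mathrm{gap}_m$. Symmetry under $(Z,Z')\mapsto(-Z,-Z')$ gives
$$2\,\mathbb E[\mathrm R(Z)\mathrm R(Z')]=\langle x,y\rangle_m+H_m.\tag{2}$$
Let $\phi$ be the angle between $x$ and $y$ in the weight $m$. Let $\delta_m=2\sin(\phi/2)$ be the distance between their normalizations, with $\delta_m=0$ if either seminorm vanishes. By (1),
$$H_m=\frac{\|x\|_m\|y\|_m}{\pi}\int_0^\phi t\sin t\,dt.$$
Since $2\sin(t/2)\le t\le\pi\sin(t/2)$ on $[0,\pi]$,
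$$\tfrac1{3\pi}\|x\|_m\|y\|_m\delta_m^3\le H_m\le\tfrac16\|x\|_m\|y\|_m\delta_m^3.\tag{3}$$
As $\mathrm{gap}_m=\frac12\|x\|_m\|y\|_m\delta_m^2$, Hölder's inequality gives, for any finite family of weights,
$$\sum_m\mathrm{gap}_m\le C\Big(\sum_mH_m\Big)^{2/3}\Big(\sum_m\|x\|_m\|y\|_m\Big)^{1/3}.\tag{4}$$
Writing the Gaussian pair for $m+m'$ as a sum of independent pairs and applying Cauchy–Schwarz yields
$$|H_{m+m'}-H_m|\le\|x\|_{m'}\|y\|_{m+m'}+\|x\|_m\|y\|_{m'}.\tag{5}$$
Finally, $\|x\|_m\|y\|_m$ and $\mathrm{gap}_m$ are nonnegative and homogeneous in $m$. By Cauchy–Schwarz they are superadditive in $m$, and hence monotone.

*Proof of Lemma 1.* Fix $w$ and equip layer $l$ with the weight $p_{L-l}(w-\cdot)$. In that weight, set
$$A_l=\|X^l\|^2,\quad B_l=\|Y^l\|^2,\quad I_l=\langle X^l,Y^l\rangle,\quad V_l=\|X^l-Y^l\|^2 .$$
Apply (2) at each pixel and use $p_{L-l}=p_{L-l-1}*p_1$. This shows that $A_l$ and $B_l$ are martingales, $I_l$ is a submartingale, and $V_l$ is a supermartingale.

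Let $\Lambda_w=\mathbb EI_L-I_0\ge0$, so that $\sum_w\Lambda_w=\bar\rho_{\rm out}-\rho_{\rm in}$. Cauchy–Schwarz gives $\mathbb EI_L\le\sqrt{A_0B_0}$, which proves the upper bound.

For the lower bound we show $\Lambda_w\ge cH_w$. We may assume $H_w>0$. Both sides are positively homogeneous in each image, so we normalize $A_0=B_0=1$. Then $V_0=\delta^2$, where $\delta=\delta_w\le2$. By (3), it suffices to prove $\Lambda_w\ge c\delta^3$. We may therefore also assume $\Lambda_w\le\delta^2/4$.

Given layer $l$, each quantity at layer $l+1$ is an average of $N$ i.i.d. terms. Write $G=F*X^l$ and $G'=F*Y^l$ for one filter $F$. The terms of $A_{l+1}$, $V_{l+1}$ and $A_{l+1}-B_{l+1}$ are bounded in absolute value, respectively, by
$$2\|G\|^2,\qquad2\|G-G'\|^2,\qquad2\|G-G'\|(\|G\|+\|G'\|).$$
Every centered Gaussian vector satisfies $\mathbb E\|G\|^4\le3(\mathbb E\|G\|^2)^2$. The three conditional variances are therefore at most
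$$12A_l^2/N,\qquad12V_l^2/N,\qquad24V_l(A_l+B_l)/N .$$

Let $\tau=(L-1)/N\le1/24$. For $l\le L-1$, induction gives $\mathbb EA_l^2,\mathbb EB_l^2\le2$ and $\mathbb EV_l^2\le2\delta^4$. Write $A,B,I,V$ for the values at layer $L-1$. Summing the variances of the martingale increments gives
$$\mathbb E(A-1)^2,\ \mathbb E(B-1)^2\le24\tau,\qquad\mathbb E(A-B)^2\le96\tau\delta^2.\tag{6}$$

Also $\mathbb EV\ge\delta^2-2\Lambda_w\ge\delta^2/2$, so the Paley–Zygmund inequality gives $\mathbb P(V\ge\delta^2/4)\ge1/32$. By (6), the inequalities
$$V\ge\delta^2/4,\qquad A,B\in[1/2,3/2],\qquad|A-B|\le\delta/2$$
hold together with probability at least $1/32-576\tau$. This is at least $1/64$ when $C_0$ is large.

Let $\delta'$ be the distance between the normalizations of $X^{L-1}$ and $Y^{L-1}$. On the event above,
$$\sqrt{AB}\,\delta'^2=V-(\sqrt A-\sqrt B)^2\ge\delta^2/8 .$$
The weight on the last layer is a point mass. Hence (2) and (3) give
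$$\Lambda_w\ge\mathbb E[I_L-I_{L-1}]\ge\tfrac1{3\pi}\mathbb E\big[\sqrt{AB}\,\delta'^3\big]\ge c\delta^3 .\qquad\square$$

*Proof of Remark 1.* We may assume $L/N\le1/24$. Repeat the variance calculation with weight $1$ on every layer. The conditional variance of $I_{l+1}$ is at most $12A_lB_l/N$. Thus $I_L-I_0$ is the sum of a martingale term with second moment at most $24L/N$ and a nonnegative variable with mean $\bar\rho_{\rm out}-\rho_{\rm in}$. Moreover, $|I_L-\rho_{\rm out}|\le|A_L-1|+|B_L-1|$, which has mean at most $C\sqrt{L/N}$. $\square$

## Appendix B. Proof of Theorem 1

The support of $p_L(w-\cdot)$ is a $W\times W$ window. By Lemma 1 and (3), a dataset is $0$-preserved exactly when, on every window, its images are nonnegative multiples of one vector.

Suppose this holds. Consider the pixels at which some image is nonzero, and link two of them if they share a window. Each image vanishes at both ends of a link or at neither. For two images that do not vanish there, the positive proportionality factor is the same at both ends. Hence, on each connected component $K$, all images are nonnegative multiples of one vector. It follows that $x\mapsto(\|x\|_K)_K$ is an exact gray model.

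Choosing one pixel per component gives a set in which no two pixels share a window. Conversely, every such set is a $0$-preserved screen. Such sets correspond to packings of $W\times W$ squares in the torus, so it remains to find the largest packing.

Let $m=\lfloor n/W\rfloor$. Each row meets at most $m$ squares, and each square meets $W$ rows. So there are at most $k=\lfloor nm/W\rfloor$ squares.

To attain this bound, consider the points $(in/k,\,imn/k)$ modulo $n$, for $i\in\mathbb Z_k$. If two indices have cyclic distance at least $m$, their first coordinates have cyclic distance at least $mn/k\ge W$. Otherwise their difference $j$ can be taken in $\{1,\dots,m-1\}$. Then $m\le jm\le k-m$, because $k\ge m^2$, and their second coordinates have cyclic distance at least $W$. Rounding all coordinates down preserves these integer lower bounds. $\square$

## Appendix C. Proof of Theorem 2

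Let $S_l$ be the centered sum of $l$ independent uniform elements of $\{0,\dots,r-1\}$. Let $\sigma_l^2=l(r^2-1)/12$ be its variance, and write $S=S_L$. The law of $S_l$ is symmetric and log-concave, and $\mathbb ES_l^4\le3\sigma_l^4$. Furthermore,
$$\max_z\mathbb P(S_l=z)\le C/\sigma_l,\qquad\mathbb Ee^{\lambda S_l}\le e^{\lambda^2\sigma_l^2/2}.\tag{7}$$
The first bound holds for every discrete log-concave law [14]. The second follows from
$$\frac{\sinh(r\lambda/2)}{r\sinh(\lambda/2)}=\prod_{j\ge1,\ r\nmid j}\Big(1+\frac{r^2\lambda^2}{4\pi^2j^2}\Big)\le e^{\lambda^2(r^2-1)/24}.$$

**Lemma 2.** Let $\mathcal Q$ partition the pixels into rectangles with sides at most $D\in\mathbb N$, and put
$$\omega_l(D)=\mathbb P\Big(S_l\notin\big[-\tfrac{D-1}2,\tfrac{D-1}2\big)\Big)^2.$$
If $\Phi_m$ is either $\|x\|_m\|y\|_m$ or $\mathrm{gap}_m$, then
$$\sum_w\Phi_{p_l(w-\cdot)}\ge\omega_l(D)\sum_{Q\in\mathcal Q}\Phi_Q .$$

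*Proof.* On the line, consider $D$ consecutive translates of the law of $S_l$. By symmetry and unimodality, their minimum at any point is attained by the translate whose center is farthest away. This minimum has total mass $\sqrt{\omega_l(D)}$, and reduction modulo $n$ can only increase that mass. Taking products gives
$$\sum_w\min_{u\in Q}p_l(w-u)\ge\omega_l(D)\qquad\text{for each }Q.$$
Monotonicity and superadditivity give $\Phi_{p_l(w-\cdot)}\ge\sum_Q\min_{u\in Q}p_l(w-u)\,\Phi_Q$. Now sum over $w$. $\square$

*Proof of Theorem 2(a).* Let $j=\min\{L,\lceil T/15\rceil\}$ and $D=1+\lfloor\sigma\sqrt{j/2}\rfloor$. Split the $L$ summands of $S$ into $j$ groups, each of size at least $L/(2j)$. By symmetry and Paley–Zygmund, each group sum exceeds half its standard deviation with probability at least $3/32$. If all do, then $S\ge(D-1)/2$. Therefore
$$\omega_L(D)\ge(3/32)^{2j}\ge e^{-5j}\ge c\,\varepsilon^{1/3}.$$
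There is a partition into $\lceil n/D\rceil^2\le Ck_\varepsilon$ rectangles with sides at most $D$. Lemma 1 and (4) give $\sum_w\mathrm{gap}_w\le C\varepsilon^{2/3}$. Lemma 2 then gives $\sum_Q\mathrm{gap}_Q\le C\varepsilon^{1/3}$. $\square$

**Lemma 3.** Let $0<\varepsilon\le1/2$. A screen is $\varepsilon$-preserved if its dots have pairwise Euclidean distance at least $s=\sigma\sqrt{8\ln(26/\varepsilon)}$ on the torus.

*Proof.* Let the dots be $u_1,\dots,u_k$. We may assume $k\ge2$, so that $s\le n$. Put $\beta(v)=\sum_w\sqrt{p_L(w)p_L(w+v)}$. For a nonnegative image on the screen, $\|x\|_w\le\sum_ix(u_i)\sqrt{p_L(w-u_i)}$. Lemma 1 therefore gives
$$\bar\rho_{\rm out}-\rho_{\rm in}\le\sum_{i\ne j}x(u_i)y(u_j)\beta(u_i-u_j)\le\max_i\sum_{j\ne i}\beta(u_i-u_j).$$

Let $q$ be the law of the centered walk in the plane. Cauchy–Schwarz and (7), with $\lambda=v/(2\sigma^2)$, give
$$\sum_z\sqrt{q(z)q(z+v)}\le e^{-\langle\lambda,v\rangle/2+\sigma^2\|\lambda\|^2/2}=e^{-\|v\|^2/(8\sigma^2)}.$$
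By subadditivity of the square root, $\beta(v)$ is at most the sum of this bound over all lifts of $v$.

The lifted dots are $s$-separated, so at most $(2j+3)^2$ of them lie within distance $(j+1)s$ of a given one. The distortion is thus at most
$$\sum_{j\ge1}(2j+3)^2(\varepsilon/26)^{j^2}\le\varepsilon.\qquad\square$$

*Proof of Theorem 2(b).* Take the larger of two screens: the one from Theorem 1, and a square grid with $\lfloor n/\lceil s\rceil\rfloor^2$ dots, to which Lemma 3 applies. Since $W\le Lr$ and $\lceil s\rceil\le Cr\sqrt{LT}$, it has at least $ck_\varepsilon$ dots. $\square$

## Appendix D. Proof of Theorem 3

Put $h=\sigma\sqrt{2T}$. Then $k^*=n^2/(2\sqrt3h^2)$, $h\to\infty$ and $n/h\to\infty$.

For (b), note that the spacing in Lemma 3 satisfies $s\sim2h$. Take the points of a hexagonal lattice of spacing $s+2$ that lie in $[0,n-s-2]^2$, and round them to pixels. This gives $(1-o(1))\,2n^2/(\sqrt3s^2)\sim k^*$ dots at mutual distance at least $s$.

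The rest of this appendix proves (a).

### D.1 A Regular Family of Weights

Let $\operatorname{dist}$ be Euclidean distance on $(\mathbb R/n\mathbb Z)^2$ **in units of $h$**. Let $\bar w=w-\frac{L(r-1)}2(1,1)$ be the center of the receptive field of $w$. We add a small, slowly decaying tail to the blur:
$$m_w(u)=h^2p_L(w-u)+\varepsilon^{3+\operatorname{dist}(\bar w,u)}.$$
Let $\varphi(t)=\min\{t^2,3+t\}$. This function is $5$-Lipschitz on $[0,\infty)$.

**Lemma 4.** Uniformly in $w$ and $u$, we have $m_w(u)=\varepsilon^{\varphi(\operatorname{dist}(\bar w,u))+o(1)}$.

*Proof.* Write $t=\operatorname{dist}(\bar w,u)$. For $z\ge\sigma$, unimodality gives $\sigma\,\mathbb P(S=z)\le\mathbb P(S\ge z-\sigma)$. Together with (7), this shows that for all $z$,
$$\mathbb P(S=z)\le\frac C\sigma\exp\Big(-\frac{(|z|-\sigma)_+^2}{2\sigma^2}\Big).$$
Since $n\ge\sigma$, the sum of this bound over all lifts modulo $n$ is at most a constant times its value at the shortest lift. Multiplying the bounds for the two coordinates gives
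$$h^2p_L(w-u)\le CT\,\varepsilon^{(t-T^{-1/2})_+^2}\le\varepsilon^{\varphi(t)-o(1)}.$$
The added tail is at most $\varepsilon^{\varphi(t)}$, so the upper bound follows.

For the lower bound we use Kolmogorov's inequality [15, Theorem 5.2.2]. For each $\gamma>0$ there are $a_\gamma,c_\gamma>0$ such that a sum of independent centered variables, each bounded by $b$ in absolute value and with total variance $\sigma^2$, satisfies
$$\mathbb P(S>a\sigma)\ge e^{-(1+\gamma)a^2/2}\qquad\text{for }a_\gamma\le a\le c_\gamma\sigma/b.$$
Here $\sigma/b\ge\sqrt{L/3}$ and $1\ll T\ll L$. Hence $\mathbb P(S\ge z)\ge\varepsilon^{z^2/h^2+o(1)}$ uniformly for $0\le z\le3h$, where small $z$ are covered by monotonicity.

By (7), $\mathbb P(S>4h)\le\varepsilon^{16}$. For lattice points $z$ in the range above, unimodality now gives
$$(4h+1)\,\mathbb P(S=z)\ge\mathbb P(z\le S\le4h)\ge\varepsilon^{z^2/h^2+o(1)}.$$
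Thus $h^2p_L(w-u)\ge\varepsilon^{t^2+o(1)}$ for $t\le3$. This covers every $t$ with $\varphi(t)=t^2$, and the added tail covers the rest. $\square$

Let $x,y$ belong to an $\varepsilon$-preserved dataset. For each $u$, the added tail satisfies $\sum_w\varepsilon^{3+\operatorname{dist}(\bar w,u)}\le Ch^2\varepsilon^3$. By Lemma 1, (5) and Cauchy–Schwarz,
$$\sum_wH_{m_w}\le Ch^2(\varepsilon+\varepsilon^{3/2}).$$

Fix $0<\gamma\le1/2$, and set $\theta=\gamma/200$ and $\nu=\varepsilon^\theta$. Partition the torus into $M$ congruent half-open squares with side between $\theta h/2$ and $\theta h$. This partition does not depend on $x,y$.

Each square $Q$ contains at least $c\theta^2h^2$ centers $\bar w$. Choose one that minimizes $H_{m_w}$, and denote its weight by the subscript $[Q]$. Then
$$\sum_QH_{[Q]}\le C_\gamma\varepsilon.\tag{8}$$

Far enough along the limit, Lemma 4 gives the following properties for every image $z$.

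- **(P1)** If $Q$ and $Q'$ touch, then $\|z\|_{[Q']}\le\nu^{-8}\|z\|_{[Q]}$. Indeed, their chosen centers are within $3\theta$ of each other, and $\varphi$ is $5$-Lipschitz.
- **(P2)** If the closure of $Q$ comes within $1-\gamma$ of the midpoint of a square $U$, then $\|z\|_{[Q]}^2\ge\varepsilon^{1-\gamma}\|z\|_U^2$. This uses $(1-\gamma+3\theta)^2<1-\gamma$.
- **(P3)** The weight $[Q]$ is at least $\nu^2$ on $Q$. In particular, $\|z\|_Q\le\nu^{-1}\|z\|_{[Q]}$.
- **(P4)** $\sum_Q\|z\|_{[Q]}^2\le C_\gamma\varepsilon^{-o(1)}\|z\|^2\le\nu^{-1}\|z\|^2$.

Combining (P3), (P4), (4) and (8), we obtain
$$0\le\sum_Q\|x\|_Q\|y\|_Q-\langle x,y\rangle\le\nu^{-2}\sum_Q\mathrm{gap}_{[Q]}\le C_\gamma\nu^{-7/3}\varepsilon^{2/3}=o(1).\tag{9}$$

### D.2 Propagating the Brightness Ratio

Let $\Gamma$ be the graph that joins two squares when their midpoints are within $2(1-\gamma)$ of each other. Its maximum degree is at most $C_\gamma$.

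**Lemma 5.** Uniformly over pairs in an $\varepsilon$-preserved dataset,
$$\sum_{UV\in E(\Gamma)}\big|\,\|x\|_U\|y\|_V-\|x\|_V\|y\|_U\big|=o(1).$$

*Proof.* Write $a_Q=\|x\|_{[Q]}$, $b_Q=\|y\|_{[Q]}$ and $\lambda_Q=a_Q/b_Q$. These numbers are positive.

For an edge $UV$, follow the shortest segment between the midpoints. This gives a chain of at most $C_\gamma$ consecutively touching squares from $U$ to $V$, whose closures meet the segment. Put $E_{UV}=(a_U+a_V)(b_U+b_V)$. We claim that
$$\big|\,\|x\|_U\|y\|_V-\|x\|_V\|y\|_U\big|\le\nu^6E_{UV}+\varepsilon^{\gamma/2-1}\max_{Q\text{ in the chain}}H_{[Q]}.\tag{10}$$
Each square lies in at most $C_\gamma$ chains. By (P4) and (8), the right sides of (10) sum to at most $C_\gamma(\nu^5+\varepsilon^{\gamma/2})$. So the claim implies the lemma.

Suppose (10) fails. It is symmetric in $U,V$ and homogeneous in each image. We may therefore assume that the first product is the larger one, and that $\|x\|_U=\|y\|_V=1$. Then $E_{UV}<\nu^{-6}$, and every square in the chain satisfies
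$$H_{[Q]}<\varepsilon^{1-\gamma/2},\qquad\max\{a_Q,b_Q\}^2\ge\varepsilon^{1-\gamma}.\tag{11}$$
The second inequality is (P2), since each point of the segment is within $1-\gamma$ of one of its ends.

*Finding a square with a moderate ratio.* By (P3), $a_U,b_V\ge\nu$. Hence
$$\lambda_U=\frac{a_U^2}{a_Ub_U}\ge\nu^8,\qquad\lambda_V=\frac{a_Vb_V}{b_V^2}\le\nu^{-8}.$$
By (P1), consecutive ratios differ by a factor of at most $\nu^{-16}$. So the first square in the chain with $\lambda_Q\le\nu^{-8}$ has a ratio $\lambda\in[\nu^8,\nu^{-8}]$.

*Propagating it.* Suppose a square $Q$ in the chain has $\lambda_Q\in[\nu^9,\nu^{-9}]$. By (11), $a_Qb_Q\ge\nu^9\varepsilon^{1-\gamma}$. Then (3) and (11) give
$$\delta_{[Q]}^3\le3\pi\nu^{-9}\varepsilon^{\gamma/2}=3\pi\nu^{91},$$
and therefore
$$\|x-\lambda_Qy\|_{[Q]}=a_Q\delta_{[Q]}\le\nu^{30}a_Q.\tag{12}$$
For a touching square $Q'$, two applications of (P1) yield
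$$|a_{Q'}-\lambda_Qb_{Q'}|\le\|x-\lambda_Qy\|_{[Q']}\le\nu^{14}a_{Q'}.$$
That is, $|1-\lambda_Q/\lambda_{Q'}|\le\nu^{14}$. The chain has bounded length and $\nu\to0$. Induction in both directions thus shows that $|\lambda/\lambda_Q-1|\le C_\gamma\nu^{14}$, and that (12) holds, along the whole chain.

For $Q\in\{U,V\}$ it follows that $\|x-\lambda y\|_{[Q]}\le\nu^{13}a_Q$. By (P3), $\big|\|x\|_Q-\lambda\|y\|_Q\big|\le\nu^{12}a_Q$. The left side of (10) therefore equals
$$\big|(\|x\|_U-\lambda\|y\|_U)\|y\|_V-(\|x\|_V-\lambda\|y\|_V)\|y\|_U\big|\le\nu^{11}(a_Ub_V+a_Vb_U)\le\nu^{11}E_{UV}.$$
This contradicts the failure of (10). $\square$

### D.3 From Local Proportionality to a Gray Model

**Lemma 6.** For every $\eta\in(0,1)$ and $\Delta$ there are $\kappa>0$ and $M_0$ with the following property. Let $\Gamma$ be a graph with $M\ge M_0$ vertices, maximum degree at most $\Delta$, and independence number $\alpha$. Let $\mathcal F$ be a set of unit vectors in $\mathbb R_+^M$ such that
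$$\sum_{ij\in E(\Gamma)}|f_ig_j-f_jg_i|\le\kappa\qquad\text{for all }f,g\in\mathcal F.$$
Then $\mathcal F$ has a gray model with at most $\alpha+\eta M$ pixels and error $\eta$.

*Proof.* Let $\xi=(\eta/7)^2$, $q=\lceil2/\xi\rceil$ and $M'=\lfloor\eta M\rfloor$.

*Step 1: an expander.* There are $\zeta=\zeta(\eta)>0$ and a bipartite multigraph with $M$ left vertices of degree $q$ and $M'$ right vertices, in which any $s\le4\zeta M$ left vertices have at least $(1-\xi)qs$ neighbors.

To see this, choose the right endpoints independently and uniformly. For small $\zeta$, the probability of a violation at size $s$ is at most
$$\Big[\frac{eM}s\,2^q\Big(\frac{qs}{M'}\Big)^{\xi q}\Big]^s\le\Big(\frac{C_\eta s}M\Big)^s\le3^{-s}.$$
These bounds sum to less than one.

*Step 2: a common template.* Call a vertex $i$ *heavy* for $f$ if $f_i^2\ge\xi/M$. Start with an empty set $K$. As long as some vector of $\mathcal F$ has more than $\zeta M$ heavy vertices outside $K$, select it and add its heavy vertices to $K$. At most $1/\zeta$ vectors are selected. Their sum $t$ satisfies $t_i\ge\sqrt{\xi/M}$ on $K$, and
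$$\sum_{ij\in E(\Gamma)}|f_it_j-f_jt_i|\le\kappa/\zeta\qquad\text{for all }f\in\mathcal F.$$

Partition $K$ into stars by repeatedly grouping an unassigned vertex of $K$ with all its unassigned neighbors in $K$. The centers form an independent set, so there are at most $\alpha$ stars.

For a star $P$ with center $o$, let $f_P$ be the restriction of $f$ to $P$, and put $e_P(f)=\|f_P-(f_o/t_o)t_P\|$. Bounding the $\ell_2$ norm by the $\ell_1$ norm gives
$$\sum_Pe_P(f)\le\sqrt{M/\xi}\;\kappa/\zeta.\tag{13}$$
The vector $f_P$ is within $2e_P(f)$ of $\|f_P\|\,t_P/\|t_P\|$. Consequently,
$$0\le\|f_P\|\|g_P\|-\langle f_P,g_P\rangle\le2e_P(f)\|g_P\|+2e_P(g)\|f_P\|.\tag{14}$$

*Step 3: a flat part and a sparse part.* Let $v_0=\sqrt{(\Delta+1)/(\zeta M)}$ and $v_1=v_0e^{\pi/(2\sqrt\xi)}$. Define $\psi(v)=0$ for $v\le v_0$, and $\psi(v)=\min\{\pi/2,\sqrt\xi\ln(v/v_0)\}$ otherwise. On each star set
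$$f^\flat_P=\cos\psi(\|f_P\|)\,f_P,\qquad f^\sharp_P=\sin\psi(\|f_P\|)\,f_P .$$
Outside $K$, set $f^\flat=0$ and $f^\sharp=f$. Then
$$\langle f,g\rangle-\langle f^\flat,g^\flat\rangle-\langle f^\sharp,g^\sharp\rangle=\sum_P\langle f_P,g_P\rangle\big[1-\cos\big(\psi(\|f_P\|)-\psi(\|g_P\|)\big)\big].$$
By $1-\cos a\le a^2/2$ and $vv'\ln^2(v/v')\le(v-v')^2$, this quantity lies between $0$ and
$$\frac\xi2\sum_P(\|f_P\|-\|g_P\|)^2\le\xi.$$

*Step 4: encoding the flat part.* Let $\Psi^\flat f=(\|f^\flat_P\|)_P$. Only stars with $\|f_P\|,\|g_P\|\le v_1$ contribute to the inner products of flat parts. By (13) and (14),
$$0\le\langle\Psi^\flat f,\Psi^\flat g\rangle-\langle f^\flat,g^\flat\rangle\le4v_1\sqrt{M/\xi}\;\kappa/\zeta .$$
Since $v_1\sqrt M$ depends only on $\eta$ and $\Delta$, we can choose $\kappa$ so that this is at most $\xi$.

*Step 5: encoding the sparse part.* Obtain $f'$ from $f^\sharp$ by setting its non-heavy entries outside $K$ to zero. Then $\|f'-f^\sharp\|\le\sqrt\xi$, so inner products change by at most $2\sqrt\xi$.

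At most $v_0^{-2}$ stars have $\|f_P\|>v_0$, and together they contain at most $\zeta M$ vertices. At most $\zeta M$ heavy vertices lie outside $K$. So $f'$ has at most $2\zeta M$ nonzero entries.

For a right vertex $j$ of the expander, set
$$(\Psi^\sharp f)_j=\Big(\frac1q\sum_{\text{edges }(i,j)}f_i'^2\Big)^{1/2}.$$
This vector has norm $\|f'\|\le1$, and Cauchy–Schwarz gives $\langle\Psi^\sharp f,\Psi^\sharp g\rangle\ge\langle f',g'\rangle$.

For the reverse bound, order the joint support of $f',g'$ by decreasing $f_i'^2+g_i'^2$, and list its edges in this order. Call an edge a *collision* if its right endpoint has already appeared. By expansion, the first $s$ vertices produce at most $\xi qs$ collisions. Summation by parts gives
$$\frac1q\sum_{\text{collisions }(i,j)}(f_i'^2+g_i'^2)\le2\xi .$$
Removing the collisions therefore moves each of $\Psi^\sharp f,\Psi^\sharp g$ by at most $\sqrt{2\xi}$. Afterwards each right vertex has at most one listed edge, so the inner product is at most $\langle f',g'\rangle$. Hence
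$$0\le\langle\Psi^\sharp f,\Psi^\sharp g\rangle-\langle f',g'\rangle\le2\sqrt{2\xi}.$$

The map $(\Psi^\flat,\Psi^\sharp)$ has at most $\alpha+\eta M$ coordinates, all nonnegative. Its error is at most $2\xi+2\sqrt\xi+2\sqrt{2\xi}\le\eta$. $\square$

*Proof of Theorem 3(a).* Fix $\gamma$ and $\eta$. By Lemma 5, Lemma 6 eventually applies to the vectors $(\|x\|_Q)_Q$. Together with (9), it gives a gray model with $\alpha(\Gamma)+\eta M$ pixels and error $\eta+o(1)$.

An independent set of $\Gamma$ lifts to a periodic packing of the plane by discs of radius $(1-\gamma)h$. By Thue's theorem (see [16]), a packing of congruent discs has density at most $\pi/(2\sqrt3)$. Therefore
$$\alpha(\Gamma)\le\frac{n^2}{2\sqrt3(1-\gamma)^2h^2}=\frac{k^*}{(1-\gamma)^2}.$$
Also $M\le4n^2/(\theta h)^2=C_\gamma k^*$. Choose $\eta\le\min\{\gamma,\gamma/C_\gamma\}$. We obtain at most $((1-\gamma)^{-2}+\gamma)k^*$ pixels and error $\gamma+o(1)$. Since $\gamma$ is arbitrary, the theorem follows. $\square$

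## Appendix E. Proof of Theorem 4

Let $K_l=\mathbb E\langle X^l,Y^l\rangle$. Use the variables $A,B,I$ of Appendix A for the first $l$ layers, without normalization. They satisfy
$$K_l=\sum_w\mathbb E\Big[\sqrt{AB}\;\widehat{\mathrm R}\big(I/\sqrt{AB}\big)\Big],\qquad K_{l-1}=\sum_w\mathbb EI,$$
where terms with $AB=0$ are zero.

Put $b_l=\sum_w\mathbb E\sqrt{AB}$, so that $|K_{l-1}|\le b_l\le1$. The function $\widehat{\mathrm R}$ is convex, and the derivative of $b\,\widehat{\mathrm R}(K/b)$ in $b$ is $\sqrt{1-K^2/b^2}/\pi\le1$. Jensen's inequality therefore gives
$$K_l\ge b_l\,\widehat{\mathrm R}(K_{l-1}/b_l)\ge\widehat{\mathrm R}(K_{l-1})-(1-b_l).\tag{15}$$

Under the normalization $A_0=B_0=1$, (6) gives
$$\mathbb E\sqrt{AB}=1-\tfrac12\mathbb E(\sqrt A-\sqrt B)^2\ge1-48\tau.$$
Take a partition into $\lceil n/D\rceil^2$ rectangles with sides at most $D$. Lemma 2 and (7) give
$$b_l\ge(1-48\tau)\,\omega_l(D)\sum_Q\|x\|_Q\|y\|_Q,\qquad\omega_l(D)\ge1-C(D-1)/\sigma_l.\tag{16}$$

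The iterates of $\widehat{\mathrm R}$ converge to $1$. Choose $J=J(\eta)\ge1$ with $\widehat{\mathrm R}^{\circ J}(-1)\ge1-\eta/2$, and let $J'=\min\{J,L\}$. Each of the last $J'$ layers has $l\ge L/J$, and so $\sigma_l\ge\sigma/\sqrt J$.

Take $D=1+\lfloor c_\eta\sigma\rfloor$. Partition the unit sphere of $\mathbb R^{\lceil n/D\rceil^2}$ into sets of diameter at most $c_\eta$, and classify $x$ by the set containing $(\|x\|_Q)_Q$. A volume bound shows that $\exp(C_\eta(1+n^2/\sigma^2))$ sets suffice.

If $c_\eta$ and $\tau$ are small enough in terms of $\eta$, then (16) gives $1-b_l\le\eta/(2J)$ on the last $J'$ layers, for any two images in one class. Since $\widehat{\mathrm R}$ is increasing and $1$-Lipschitz, iterating (15) yields
$$K_L\ge\widehat{\mathrm R}^{\circ J'}(K_{L-J'})-\eta/2 .$$
If $J'=L$, this implies the claim. Otherwise it gives $K_L\ge1-\eta$, which also implies the claim. $\square$

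## Appendix F. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* The lower bound is Theorem 3(b).

For the upper bound, Theorem 3(a) gives the unit vectors of $\mathbb R_+^k$ a gray model with $k'=(1+o(1))k^*$ pixels and error $\eta\to0$, where we may take $\eta>0$. The unit sphere contains $(c/\sqrt\eta)^{k-1}$ points at mutual distance at least $3\sqrt\eta$. After changes of sign, at least a $2^{-k}$ fraction of them lie in $\mathbb R_+^k$.

Their images under the gray model have norm at most $2$ and squared distances at least $9\eta-4\eta$. A volume bound in $\mathbb R^{k'}$ gives
$$2^{-k}(c/\sqrt\eta)^{k-1}\le(C/\sqrt\eta)^{k'}.$$
Since $\eta\to0$ and $k'\to\infty$, we obtain $k\le(1+o(1))k'$. $\square$

*Proof of Corollary 2.* For large $k$, the Gilbert–Varshamov argument gives $e^{ck}$ subsets of $k$ dots, each of size $\lfloor k/4\rfloor$, any two of which share at most half their elements. Place their normalized indicators on the screen of Theorem 2(b). This proves the lower bound, which is trivial when $k_\varepsilon$ is bounded.

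For the upper bound, fix $\varepsilon_0>0$ so that the error in Theorem 2(a) is at most $1/4$ whenever $\varepsilon\le\varepsilon_0$. In that range, the gray model consists of unit vectors in dimension at most $Ck_\varepsilon$ with pairwise similarity at most $3/4$. A volume bound gives $\ln m\le Ck_\varepsilon$.

For $\varepsilon_0<\varepsilon\le1/10$, apply Theorem 4 with $\eta=1/200$, taking $C_0\ge C_\eta$. Two distinct images in one class would have distortion at least
$$\widehat{\mathrm R}(1/2)-1/2-1/200>1/10,$$
because $\widehat{\mathrm R}^{\circ L}\ge\widehat{\mathrm R}$ and $\widehat{\mathrm R}(\rho)-\rho$ is decreasing. So each class contains at most one image, and
$$\ln m\le C\big(1+n^2/(Lr^2)\big)\le Ck_\varepsilon.\qquad\square$$
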